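\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\spn}{\operatorname{span}}

\begin{document}
\title{Lipschitz Regression and Optimal Transport\\ in Three Dimensions in Almost-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that Lipschitz regression on $n$ points in three-dimensional Euclidean space can be solved to any inverse-polynomial precision in deterministic time $n^{1+o(1)}$, with no loss in the Lipschitz constant. The same bound holds for Lipschitz extension and for the earthmover distance. For the squared Euclidean cost and polynomially bounded integer data, we obtain an exactly optimal transport plan. The algorithms rest on an incidence theorem: in three dimensions, the nearly tight constraints of any feasible solution can be covered by nearly tight bicliques of almost-linear total size. In four dimensions this is false, and regression becomes at least as hard as Hopcroft's problem.
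\end{abstract}

\section{Introduction}

Fitting a Lipschitz function to noisy data is a basic procedure of nonparametric regression. Given a sample $(X_i,Y_i)_{i\in[n]}$, an exponent $q\in\{1,2\}$ and a bound $L$, one seeks an $L$-Lipschitz function $h$ minimizing the empirical risk
\[
R_n(h,q)=\frac1n\sum_{i=1}^n|h(X_i)-Y_i|^q .
\]
This is a linear or quadratic program with $n$ variables and $\Theta(n^2)$ constraints. With a linear objective, the same constraints form the dual of the optimal transport problem.

Gottlieb, Kontorovich and Krauthgamer \cite{GKK} showed that if an error $\eta$ is tolerated, it suffices to keep the constraints on the edges of a spanner. In doubling dimension $d$ their algorithm runs in time $\eta^{-O(d)}n\ln^3n$. The near-linear approximation schemes for geometric transport also pay a power of $1/\eta$, so these methods lose their advantage when $\eta$ is polynomially small. We ask when one can have both almost-linear time and high precision.

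\paragraph*{Our contribution}
We show that one can have both in $\R^3$. Theorem~\ref{thm:reg} computes an $L$-Lipschitz function whose empirical risk is within $\eta$ of the minimum, in time
\[
n\cdot(nL/\eta)^{o(1)} .
\]
Theorem~\ref{thm:ext} evaluates it on a batch of new points at the same cost per point. Theorem~\ref{thm:ot} solves optimal transport in $\R^3$, and hence minimum-cost bipartite matching, in time $n^{1+o(1)}$ for polynomially bounded integer data. The solution is exact for the squared Euclidean cost, and has inverse-polynomial additive error for the Euclidean cost. All these algorithms are deterministic.

Three is the largest dimension in which such a regression algorithm exists, unless Hopcroft's point--line incidence problem on a polynomial grid can be solved in almost-linear time (Theorem~\ref{thm:four}).

In place of a spanner for the distances, we repeatedly build one for the \emph{slacks} of the current solution. A crude approximation of the slacks is enough for geometric convergence. The difficulty is to show that a sparse approximation exists, and this is the content of our main result, Theorem~\ref{thm:dense}. Its proof passes from a sequence of counterexamples to a measure on incident point--hyperplane pairs, and rules this measure out by a second-order convexity argument.

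\paragraph*{Paper outline}
Section~\ref{sec:tech} contains the definitions and tools. Sections \ref{sec:reg}, \ref{sec:ext} and \ref{sec:ot} treat regression, extension and transport. The incidence theorem is proved in Section~\ref{sec:inc}, which does not depend on these three sections. Appendix~\ref{sec:spanner} turns it into a spanner construction, and Appendix~\ref{sec:four} treats dimension four.

\paragraph*{Related work}
Lipschitz learning in metric spaces was developed by von Luxburg and Bousquet \cite{LB}, and our starting point is the sparsified program of \cite{GKK}. Near-linear approximation schemes for geometric transport appear in \cite{KNP,FL}. At high precision, almost-linear minimum-cost flow \cite{CKL,vdB} on the complete graph takes time $n^{2+o(1)}$. For matching, scaling algorithms use roughly $n^{3/2}$ operations on a dynamic weighted nearest-neighbor structure \cite{SA}. In the plane, exact Euclidean bipartite matching takes time $O(n^{2+\eps})$ \cite{AES}, and $O(n^{3/2+\eps})$ on a polynomial grid \cite{Sh}. In $\R^3$, merely checking the Lipschitz constraints contains the decision version of bichromatic closest pair, for which the classical bound is $O((n\ln n)^{4/3})$ \cite{AESW}.

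Representing bicliques by stars is due to Feder and Motwani \cite{FM}. Cabello, Cheng, Cheong and Knauer \cite{CCCK} combined geometric biclique covers with almost-linear maximum flow to solve unweighted and bottleneck matching problems. Their covers represent a threshold graph exactly, and have size about $n^{8/5}$ for points and balls in $\R^3$. Ours may include pairs slightly above the threshold, and they use the fact that no slack is negative. Our outer loop is in the spirit of cost scaling \cite{GT} and iterative refinement \cite{AKPS}.

\section{Technical background}\label{sec:tech}

We write $|\cdot|$ for the Euclidean norm. The integer $U\ge n$ bounds the input and is assumed to exceed a suitable absolute constant. All computations use rationals of $O(\ln U)$ bits, and polylogarithmic factors are absorbed into $U^{o(1)}$.

\paragraph*{Difference programs}
A \emph{difference program} optimizes a linear function subject to constraints $z_u-z_v\le c_{uv}$, possibly with one variable fixed at $0$. It is the dual of an uncapacitated minimum-cost flow problem. We use the following result of \cite{vdB}, which derandomizes \cite{CKL}: on a network with $m$ arcs and integer data bounded by $U^{O(1)}$, a minimum-cost flow can be found deterministically in time $m^{1+o(1)}\ln^{O(1)}U$. By standard rounding the flow may be taken integral.

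An integral optimum of a feasible, bounded difference program is found in the same time. Indeed, it is given by the distances from an added source in the residual network. These are read off the arcs used by a second minimum-cost flow, which sends one unit from that source to every vertex.

A term $\max\{0,z_u-y\}$ in a minimization objective is modeled by a variable $\xi$ with $\xi\ge0$ and $\xi\ge z_u-y$. So the objective may be a separable convex piecewise-linear function with integer slopes and breakpoints, at the price of $O(1)$ arcs per breakpoint.

\paragraph*{Slack spanner}
A \emph{block} of a matrix $S$ is a product $A\times B$ of nonempty sets of rows and columns. Its \emph{size} is $|A|+|B|$. For $S\ge0$, a \emph{slack spanner of stretch $K$} is a family of blocks $A_k\times B_k$ with integer lengths $w_k\ge0$ such that
\begin{itemize}
\item[(S1)] every pair $(i,j)$ lies in some block with $w_k\le S(i,j)$;
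\item[(S2)] $S(i,j)\le K(w_k+1)$ for every $k$ and every $(i,j)\in A_k\times B_k$.
\end{itemize}
Its size is the sum of the sizes of its blocks. The matrices of interest are
\begin{equation}\label{eq:slack}
S(i,j)=|p_i-p'_j|^e-u_i+v_j,\qquad p_i,p'_j\in\Z^3,\quad u_i,v_j\in\Z,\quad e\in\{1,2\}.
\end{equation}
Suppose such a matrix is nonnegative, has $O(n)$ rows and columns, and has data bounded by $U^{O(1)}$. Theorem~\ref{thm:spanner} then builds a slack spanner of stretch $K=O(\ln\ln U)$, with size and construction time $nU^{o(1)}$. We may assume $2\le K\le U$.

\paragraph*{Admissible matrices}
A finite matrix $S$ is \emph{admissible} if it is nonnegative and $S(i,j)=\ip{\alpha_i}{\beta_j}$, where either
\begin{itemize}
\item[(i)] all $\alpha_i,\beta_j$ lie in $\R^5$; or
\item[(ii)] they lie in $\R^6$, and $\alpha_i^TJ^{-1}\alpha_i=\beta_j^TJ\beta_j=0$ for some symmetric matrix $J$ of signature $(2,4)$.
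\end{itemize}
Submatrices and positive multiples of admissible matrices are admissible.

For $e=2$, a nonnegative matrix \eqref{eq:slack} has type (i): take $\alpha_i=(-2p_i,|p_i|^2-u_i,1)$ and $\beta_j=(p'_j,1,|p'_j|^2+v_j)$. Type (ii) is needed for $e=1$, and comes from the classical coordinates of Lie sphere geometry. Put $\iota(p,z)=(p,z,1,|p|^2-z^2)$, and let $J$ be the matrix of the form $-2(\xi_1^2+\xi_2^2+\xi_3^2)+2\xi_4^2+2\xi_5\xi_6$. Then
\begin{equation}\label{eq:lie}
\iota(p,u)^TJ\,\iota(p',v)=|p-p'|^2-(u-v)^2 .
\end{equation}
A nonnegative matrix with these entries has type (ii), with $\alpha_i=J\iota(p_i,u_i)$ and $\beta_j=\iota(p'_j,v_j)$.

\paragraph*{Bounded factorizations}
Let $M(i,j)=\ip{\alpha_i}{\beta_j}$ in dimension at most $6$. Greedily choose a basis $\beta_{j_1},\dots,\beta_{j_r}$ for the span of the $\beta_j$, each time taking the vector farthest from the span of those already chosen. Write $\beta_j=\sum_lc_l(j)\beta_{j_l}$. Projecting on the $l$-th Gram--Schmidt direction gives $|c_l|\le1+\sum_{l'>l}|c_{l'}|$. Thus, with linearly many operations, we obtain
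\begin{equation}\label{eq:factor}
M(i,j)=\sum_{l=1}^rM(i,j_l)\,c_l(j),\qquad \sum_l|c_l(j)|\le63 .
\end{equation}

\section{Regression algorithm}\label{sec:reg}

Let $\mathcal H_L$ be the class of $L$-Lipschitz functions $\R^3\to[0,1]$.

\begin{theorem}\label{thm:reg}
There is a deterministic algorithm that, given $q\in\{1,2\}$, $L\ge1$, $\eta\in(0,1)$ and a sample $(X_i,Y_i)\in[0,1]^3\times[0,1]$, $i\in[n]$, computes $h\in\mathcal H_L$ with
\[
R_n(h,q)\le\min_{g\in\mathcal H_L}R_n(g,q)+\eta
\]
in time $n\,(nL/\eta)^{o(1)}$. It also returns the minimum risk to within $\eta$.
\end{theorem}

\begin{rem}
Nothing is assumed about the spread of the sample. The algorithm is explicit, but the $o(1)$ term comes from a compactness argument, and we give no rate for it.
\end{rem}

We deduce the theorem from a weighted version on a grid.

\begin{lemma}\label{lem:fit}
Let $p_i\in[0,U]^3$ and $y_i\in[0,1]$, $i\in[n]$, have coordinates in $U^{-1}\Z$, and let $\lambda_i\le U$ be positive integers. In time $nU^{o(1)}$ one can minimize
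\[
F(z)=\sum_i\lambda_i|z(p_i)-y_i|^q
\]
over $1$-Lipschitz functions $z:\{p_1,\dots,p_n\}\to[0,1]$, to within $1/U$. The values returned lie in $U^{-8}\Z$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Take $U=\Theta(nL/\eta)$ with $U\ge13nL/\eta$. Round $LX_i$ and $Y_i$ down to grid values $p_i$ and $y_i$, and apply the lemma with unit weights. Output McShane's extension \cite{McS},
\begin{equation}\label{eq:h}
h(x)=\bar h(Lx),\qquad \bar h(p)=\min\Big\{1,\ \min_i\big(z(p_i)+|p-p_i|\big)\Big\}.
\end{equation}
The function $\bar h$ is $1$-Lipschitz and agrees with $z$. Rounding changes the risk of every function in $\mathcal H_L$ by at most $2(\sqrt3+1)/U\le6/U$. So the excess risk of $h$ is at most $13/U\le\eta$, and $F(z)/n$ is within $\eta$ of the minimum risk.
\end{proof}

It remains to prove Lemma~\ref{lem:fit}.

\subsection{Motivation and construction}

A slack spanner describes a sparse set of safe moves from the current solution. This set contains a $1/K$ fraction of the move to any solution whose slacks are all at least $K$. Optimizing over it therefore closes about a $1/K$ fraction of the gap.

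Multiply all points, labels and function values by $U^8$. Use one variable $z_i$ for each distinct point. Distinct points are now at distance at least $U^7$. Let $z^*$ be optimal, and put $z^\circ=(1-U^{-6})z^*$. Its slacks satisfy
\[
S^\circ(i,j):=|p_i-p_j|-z_i^\circ+z_j^\circ\ge U^{-6}|p_i-p_j|\ge K\qquad(i\ne j).
\]

We maintain a feasible integer vector $z$, initially $0$. In each round we build a slack spanner for $S(i,j)=|p_i-p_j|-z_i+z_j$, and consider the increments $\Delta$ satisfying
\begin{equation}\label{eq:prog}
\boxed{\begin{array}{ll}
\Delta_i-\xi_k\le w_k&\forall k,\ i\in A_k\\
\xi_k-\Delta_j\le0&\forall k,\ j\in B_k\\
0\le z_i+\Delta_i\le U^8&\forall i
\end{array}}
\end{equation}
for some auxiliary variables $\xi_k$. The first two lines are solvable in $\xi_k$ exactly when $\Delta_i-\Delta_j\le w_k$ throughout $A_k\times B_k$. By (S1), every solution leaves $z+\Delta$ feasible. Moreover, $\Delta^\circ=(z^\circ-z)/K$ is a solution. The box constraints hold by convexity, and for $(i,j)\in A_k\times B_k$ with $i\neq j$, property (S2) gives
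\[
\Delta_i^\circ-\Delta_j^\circ=\frac{S(i,j)-S^\circ(i,j)}K\le w_k .
\]

\subsection{Solving the linear program}

For $q=1$, minimizing $F(z+\Delta)$ subject to \eqref{eq:prog} is a difference program of size $nU^{o(1)}$. We find an integral optimum and set $z'=z+\Delta$. Let $\Lambda=\sum_i\lambda_i\le U^2$. Comparison with $\Delta^\circ$ and convexity of $F$ give
\begin{equation}\label{eq:progress}
F(z')-F(z^\circ)\le(1-1/K)\big(F(z)-F(z^\circ)\big)+\Lambda ,
\end{equation}
where the last term is needed only for $q=2$ below.

\paragraph*{Correctness and runtime analysis}
After $O(K\ln U)$ rounds, \eqref{eq:progress} gives $F(z)\le F(z^\circ)+K\Lambda+1$. In the original units this error is at most $2U^{-5}$, and $F(z^\circ)-F(z^*)\le2\Lambda U^{-6}\le2U^{-4}$. The total is below $1/U$. Each round takes time $nU^{o(1)}$, which proves the lemma for $q=1$.

\subsection{Solving the quadratic program}

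Let $\psi$ be the piecewise-linear interpolation of $t^2$ at $0,\pm1,\pm2,\pm4,\dots$. It is convex, has integer slopes, and satisfies $t^2\le\psi(t)\le2t^2+1$. Only $O(\ln U)$ of its breakpoints are relevant. Expand each square in $F(z+\Delta)$ and replace $\Delta_i^2$ by $\psi(\Delta_i)$. This gives an upper bound on $F(z+\Delta)$, which we minimize subject to \eqref{eq:prog} as before. Since $K\ge2$, all reals $r,t$ satisfy
\[
r^2+2rt/K+\psi(t/K)\le r^2+\big((r+t)^2-r^2\big)/K+1 .
\]
Apply this to each term, with $r$ its current residual and $t=z_i^\circ-z_i$. We obtain \eqref{eq:progress} again, and the same analysis completes the proof of Lemma~\ref{lem:fit}.

\section{Approximate Lipschitz extension}\label{sec:ext}

Evaluating \eqref{eq:h} directly costs $\Theta(n)$ operations per test point. A batch of test points can be handled much faster.

\begin{theorem}\label{thm:ext}
The function $h$ of Theorem~\ref{thm:reg} can be evaluated at $m$ given points of $[0,1]^3$, each to within $\eta$, in total time $(n+m)\,((n+m)L/\eta)^{o(1)}$.
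\end{theorem}

\begin{proof}
Put $U'=2mU^8$. Multiply the test points by $L$ and round them down to the grid of side $1/U'$. Apply Lemma~\ref{lem:fit} with $U'$ and $q=1$. Give each $p_i$ the label $z(p_i)$ and weight $2m$, and give each test point $p$ the label $1$ and weight $1$. Let $z'$ be the result, and let $E=\max_i|z'(p_i)-z(p_i)|$. The Lipschitz condition gives $z'(p)\le\bar h(p)+E$. Since $\bar h$ is feasible,
\[
1/U'\ge F(z')-F(\bar h)\ge mE+\sum_p\big(\bar h(p)+E-z'(p)\big).
\]
All terms on the right are nonnegative, so $|z'(p)-\bar h(p)|\le1/U'$ for each $p$. Rounding adds at most $\sqrt3/U'$.
\end{proof}

\section{Optimal transport}\label{sec:ot}

We are given sources $p_i$ and sinks $p'_j$, $n$ in total, at integer points of $[0,U]^3$. They carry positive integer masses $a_i,b_j\le U$ with $\sum a_i=\sum b_j=W$. A \emph{plan} is a nonnegative matrix $\pi$ with these row and column sums. Its cost is $\sum\pi_{ij}|p_i-p'_j|^e$.

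\begin{theorem}\label{thm:ot}
For $e\in\{1,2\}$, the nonzero entries of an integral plan of cost at most $\mathrm{OPT}+1/U$ can be computed deterministically in time $nU^{o(1)}$. For $e=2$ this plan is optimal.
\end{theorem}

\begin{proof}
Multiply all coordinates by $U^6$. We maintain integer potentials $u,v$, initially $0$, for which the matrix $S$ of \eqref{eq:slack} is nonnegative. Put $\Phi=\sum a_iu_i-\sum b_jv_j$. Every plan costs $\Phi+\sum\pi_{ij}S(i,j)$, so the gap $G=\mathrm{OPT}-\Phi$ is nonnegative.

In each round, build a slack spanner for $S$. For its $k$-th block create a hub, with incoming arcs of cost $w_k$ from $A_k$ and outgoing arcs of cost $0$ to $B_k$. Route the masses through this network at minimum cost $\omega\ge0$. Pairing incoming with outgoing flow greedily at each hub gives an integral plan $\pi$ in linear time. By (S2),
\begin{equation}\label{eq:ot}
G\le\operatorname{cost}(\pi)-\Phi\le K(\omega+W).
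\end{equation}
Now add the optimal dual variables of the flow problem to $u,v$. By (S1), $S$ stays nonnegative. The value $\Phi$ increases by $\omega$. Hence $\omega\le G$, and by \eqref{eq:ot} the new gap is at most $(1-1/K)G+W$.

The numbers stay polynomially bounded. Indeed, since $\Phi\ge0$, the plan $\pi_{ij}=a_ib_j/W$ shows that each $S(i,j)$ is at most $W^2$ times the largest cost. So it suffices to shift all potentials to keep $v_1=0$.

After $O(K\ln U)$ rounds we have $G\le KW+1$. By \eqref{eq:ot}, the next plan is within $3K^2W\le3U^4$ of optimal. In the original units this is less than $1/U$. For $e=2$, both its cost and $\mathrm{OPT}$ are integers, so they are equal.
\end{proof}

\section{Incidence bounds}\label{sec:inc}

We now show that any set of small entries of an admissible matrix is concentrated on a block in which \emph{all} entries are small. Given positive weights $\nu_1$ on the rows and $\nu_2$ on the columns, and a set $\mathcal E$ of positions in the matrix, define
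\[
\operatorname{dens}(A\times B)=\frac{|\mathcal E\cap(A\times B)|}{\nu_1(A)+\nu_2(B)} .
\]

\begin{theorem}\label{thm:dense}
For every $\gamma>0$ there is a constant $K_\gamma$ with the following property. Let $S$ be admissible with entries at most $1$, let $0<\delta\le1$, and let $\mathcal E$ be a nonempty set of positions at which $S\le\delta$. Then, for any positive weights, some block has all entries at most $K_\gamma\delta$ and density at least $\delta^\gamma$ times that of the whole matrix.
\end{theorem}

Call a subset of $\R^D$ \emph{$\eps$-flat} if it lies within distance $\eps$ of a hyperplane through the origin. Let $\mu$ be a compactly supported Borel probability measure on $\R^D\times\R^D$, where $1\le D\le6$, and let $X,Y$ be the supports of its marginals. We call $\mu$ an \emph{obstruction} if the following hold.
\begin{itemize}
\item[(O1)] $\ip ab\ge0$ on $X\times Y$, with equality $\mu$-almost surely.
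\item[(O2)] There are $\theta>0$ and finite measures $\nu_1,\nu_2$ such that, for all $\eps>0$,
\[
\mu(A\times B)\le\eps^\theta\big(\nu_1(A)+\nu_2(B)\big)
\]
whenever $A,B$ are Borel and one of them is $\eps$-flat.
\item[(O3)] If $D=6$, there are nonzero symmetric matrices $P,Q$ with $PQ=\lambda I$ whose quadratic forms vanish on $X$ and on $Y$, respectively. If $\lambda\ne0$, both have signature $(2,4)$.
\end{itemize}
The proof has two parts. A failure of the theorem yields an obstruction (Section~\ref{sec:limit}), and no obstruction exists (Section~\ref{sec:none}).

\subsection{Passing to a limit}\label{sec:limit}

\begin{lemma}\label{lem:limit}
If Theorem~\ref{thm:dense} fails, then an obstruction exists.
\end{lemma}

\begin{proof}
We select an extremal block, as in the two-ends reduction of Wolff \cite{W}. For a block $\mathcal B$, let $\sigma_k(\mathcal B)$ be the distance, in the maximum-entry norm, from $S|_{\mathcal B}$ to the matrices of rank less than $k$. Thus $\sigma_1$ is the largest entry, $\sigma_7=0$, and no $\sigma_k$ increases on passing to a sub-block. Put $\theta=\gamma/6$ and
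\[
V(\mathcal B)=\prod_{k=1}^6\max\{1,\sigma_k(\mathcal B)/\delta\}\in[1,\delta^{-6}].
\]
Choose $\mathcal B$ maximizing $\operatorname{dens}/V^\theta$. This block has the density required by the theorem. If the theorem fails, there is therefore a sequence of instances whose chosen blocks satisfy $\sigma_1/\delta\to\infty$.

Keep only the chosen block of the $n$-th instance, and divide it and its $\delta$ by $\sigma_1$. We obtain admissible matrices $S_n$ with largest entry $1$, and thresholds $\delta_n\to0$. Let $\mu_n$ be the uniform probability measure on the remaining part of $\mathcal E$, and normalize the total weight to $1$. By maximality, every sub-block satisfies
\begin{equation}\label{eq:extremal}
\mu_n(A\times B)\le\big(V(A\times B)/V(S_n)\big)^\theta\big(\nu_{1,n}(A)+\nu_{2,n}(B)\big).
\end{equation}

Pass to a subsequence on which each $\sigma_k(S_n)$ converges, and let $D$ be the largest index with a positive limit. For large $n$ there is a matrix $M_n$ of rank $D$ at distance $o(1)$ from $S_n$. If $D=6$, take $M_n=S_n$. By \eqref{eq:factor}, we can write $M_n(i,j)=\ip{\alpha_i}{\beta_j}$ with vectors in a fixed bounded subset of $\R^D$. Push $\mu_n,\nu_{1,n},\nu_{2,n}$ forward to these vectors, and take subsequential weak limits $\mu,\nu_1,\nu_2$. Then (O1) holds.

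If the $\alpha_i$ or the $\beta_j$ of a sub-block form an $\eps$-flat set, projecting them onto the hyperplane shows that $\sigma_D\le O(\eps)+o(1)$ for that sub-block. Since $\sigma_D(S_n)$ is bounded below and $\delta_n\to0$, the ratio of the $V$'s in \eqref{eq:extremal} is at most $C\eps+o(1)$. Hence
\[
\mu(A\times B)\le(C\eps)^\theta\big(\nu_1(\bar A)+\nu_2(\bar B)\big)
\]
for open sets $A,B$, one of them $\eps$-flat. Shrinking neighborhoods gives this bound for compact sets. Inner regularity then gives it, without the closures, for Borel sets. Absorbing $C^\theta$ into $\nu_1,\nu_2$ proves (O2).

If $D=6$, then $S_n$ has type (ii). Two factorizations of a rank-$6$ matrix through $\R^6$ differ by a change of basis, so our bounded vectors satisfy (ii) for some $J_n$. Let $P$ and $Q$ be subsequential limits of $J_n^{-1}/\|J_n^{-1}\|$ and $J_n/\|J_n\|$. Their product is a scalar matrix. If it is nonzero, both limits are invertible and keep their signature. This proves (O3).
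\end{proof}

\subsection{Excluding the limit}\label{sec:none}

\begin{lemma}\label{lem:none}
No obstruction exists.
\end{lemma}

Suppose that $\mu$ is one, and let $(a,b)$ have law $\mu$. We will show that the points $b$ have a tangent line almost everywhere, and then use (O1) to control their deviation from it. We use disintegration, measurable selection and Lusin's theorem in their standard forms \cite{Ke}. Constants may depend on $\mu$.

\paragraph*{Normalization}
Letting $\eps\to0$ in (O2) shows that both marginals vanish on every proper linear subspace. Conditioning on an event of positive probability preserves (O1)--(O3). Condition so that $f(a)$ and $g(b)$ are bounded below by a positive constant, for some linear functionals $f,g$. Then replace $(a,b)$ by $(a/f(a),b/g(b))$. Flatness changes by a constant factor, so we still have an obstruction. From now on $f=1$ on $X$ and $g=1$ on $Y$.

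Suppose the sets $A_k$ are disjoint, the sets $B_k$ are disjoint, and for each $k$ one of $A_k,B_k$ is $O(\eps)$-flat. Summing (O2) gives
\begin{equation}\label{eq:labels}
\mu\Big(\bigcup_kA_k\times B_k\Big)=O(\eps^\theta).
\end{equation}
This implies that $a$ and $b$ cannot share a subspace, in the following sense.
\begin{itemize}
\item[$(*)$] Let $W_1(a),W_2(b)$ be proper subspaces depending measurably on $a$ and on $b$, respectively. The probability that they coincide and contain $a$, or coincide and contain $b$, is zero.
\end{itemize}
To see this, partition the compact space of proper subspaces into cells of diameter at most $\eps$. Let $A_k$ consist of those $a\in X$ for which $W_1(a)$ is in cell $k$ and contains $a$. Let $B_k$ consist of those $b$ for which $W_2(b)$ is in cell $k$. Each $A_k$ is $O(\eps)$-flat, so we can apply \eqref{eq:labels} and let $\eps\to0$. The other case is symmetric.

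\paragraph*{Generic neighborhoods}
Let $\mu_a$ be the law of $b$ given $a$, let $N(a)$ be its support, and let $\Pi_a=\spn N(a)$. Define $\mu_b,N(b),\Pi_b$ symmetrically. Almost surely $b\in\Pi_a\subseteq a^\perp$ and $a\in\Pi_b\subseteq b^\perp$.

Conditioning can only shrink these subspaces. Among all conditionings on events of positive probability, choose one minimizing $d_1+d_2$, where $d_1,d_2$ are the essential suprema of $\dim\Pi_a,\dim\Pi_b$. Then almost surely $\mu_b$ gives no mass to any subspace of dimension less than $d_2$. Otherwise we could select such a subspace $W(b)$ measurably, on a set of $b$ of positive measure, and condition on $a\in W(b)$. The same holds for $\mu_a$ and $d_1$. So the dimensions equal $d_1,d_2$ almost surely, and the conditional laws vanish on proper subspaces of their spans. We refer to this as \emph{genericity}.

We claim that $d_1\ge3$. If $d_1=1$, then $\Pi_a=\R b$, contrary to $(*)$. If $d_1=2$, then $\mu_a$ is an atomless measure on a line, so $b$ almost surely lies strictly between two points of $N(a)$. By (O1), any vector of $X$ orthogonal to $b$ is orthogonal to both of them. Thus $X\cap b^\perp=X\cap\Pi_a^\perp$. The span of this set is proper, contains $a$, and is determined by each of $a$ and $b$. This again contradicts $(*)$.

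Likewise $d_2\ge3$, and so $D\ge4$. After exchanging the two sides if necessary, we are in one of two cases:
\[
\text{Case I: }\ d_2\ge D-2;\qquad\qquad\text{Case II: }\ D=6,\ \ d_1=d_2=3 .
\]

\paragraph*{The conics in Case II}
We claim that in Case II, almost surely,
\begin{equation}\label{eq:conic}
P|_{\Pi_b}\text{ and }Q|_{\Pi_a}\text{ are nondegenerate},\qquad Qb\notin\Pi_b,\qquad \Pi_a\ne\Pi_b^\perp .
\end{equation}
The zeros of a quadratic form of rank $1$ or $2$ lie in two hyperplanes. So $P$ and $Q$ have rank at least $3$, and by genericity $P|_{\Pi_b}$ is either nondegenerate or zero.

Suppose it is zero. A form of signature $(2,4)$ vanishes on no three-dimensional subspace, so $PQ=0$, and both ranks equal $3$. The image of $\Pi_b$ in the nondegenerate three-dimensional space $\R^6/\ker P$ then has dimension at most $1$. Since $a\notin\ker P$ almost surely, $\Pi_b+\ker P=\R a+\ker P$. By $(*)$ this has probability zero. The argument for $Q|_{\Pi_a}$ is the same.

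Next, $Qb\ne0$ almost surely, and $x^TP(Qb)=\lambda\ip xb=0$ for all $x\in\Pi_b$. Nondegeneracy therefore gives $Qb\notin\Pi_b$. The last assertion of \eqref{eq:conic} follows from $(*)$.

\paragraph*{The tangent line}
This step follows the classical argument for the rectifiability of singular sets of convex bodies \cite{AK}. By Lusin's theorem, there is a compact $Y_0\subseteq Y$ of positive marginal measure on which $x\mapsto N(x)$ is continuous in the Hausdorff metric. We may also assume that, for every $x\in Y_0$, the set $N(x)$ lies in $X\cap x^\perp$ and spans a space of dimension $d_2$.

Fix $b\in Y_0$. For $x\in Y_0$, let $\omega(x)$ be the Hausdorff distance from $N(x)$ to $N(b)$, so that $\omega(x)\to0$ as $x\to b$. Given $a\in N(b)$, choose $a'\in N(x)$ with $|a-a'|\le\omega(x)$. Then
\[
0\le\ip a{x-b}\le\ip ax+\ip{a'}b=\ip{a-a'}{x-b}\le\omega(x)|x-b| .
\]
Hence every limit of $(x-b)/|x-b|$, as $x\to b$ in $Y_0$, lies in $\Pi_b^\perp\cap\ker g$. This space has dimension $D-d_2-1$.

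If $d_2=D-1$, every point of $Y_0$ is therefore isolated, which is impossible because the marginal has no atoms. So in Case I we have $d_2=D-2$, and the limits lie in a one-dimensional space $\ell_b$. In Case II they are also orthogonal to $Qb$, because the form $Q$ vanishes on $Y_0$. By \eqref{eq:conic}, for almost every $b$ they again lie in a one-dimensional space, $\ell_b=(\Pi_b+\R Qb)^\perp\cap\ker g$.

Choose a coordinate functional $t$ that is nonzero on $\ell_b$ for a set of $b\in Y_0$ of positive measure, and condition on this set. This does not change $\mu_b$ and, by genericity, does not change $\Pi_a$. We keep the sets $X$, $Y_0$ and $N(x)$ as they were. Write $\bar\mu$ for the law of $b$.

\paragraph*{Neighbors at many scales}
Define the half-balls
\[
H_j(b)=\{x\in Y_0:\ |x-b|\le2^{-j},\ t(x)\ge t(b)\}.
\]
For any finite measure $\rho$ on $Y_0$, any cube $C$ of diameter at most $2^{-j}$, and any $\tau\ge0$,
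\begin{equation}\label{eq:half}
\rho\{b\in C:\ \rho(H_j(b))\le\tau\}\le\tau .
\end{equation}
Indeed, call this set $Z$. For $b\in Z$ we have $Z\cap\{t\ge t(b)\}\subseteq H_j(b)$, and we let $t(b)$ decrease to its infimum over $Z$. Summing \eqref{eq:half} over $O(2^{Dn})$ cubes and applying the Borel--Cantelli lemma, we find that almost surely
\begin{equation}\label{eq:mass}
\bar\mu(H_n(b))\ge2^{-(D+1)n}\quad\text{for all large }n .
\end{equation}

Now put $r_j=\mu_a(H_j(b))$ and $\zeta_j=\ln(r_j/r_{j+1})\ge0$. We need three estimates.
\begin{itemize}
\item By \eqref{eq:half}, all $r_j$ are positive almost surely, and $\Pr(r_0\le e^{-y})=O(e^{-y})$. So $\E\ln r_0$ is finite.
\item Take a grid of cubes $C$ of diameter $2^{-j-1}$. Their $2^{-j}$-neighborhoods $C^+$ have bounded overlap. If $b\in C$ and $\zeta_j\ge y$, then $r_{j+1}\le e^{-y}\mu_a(C^+)$. By \eqref{eq:half}, $\Pr(\zeta_j\ge y)=O(e^{-y})$. So $\E\zeta_j^2=O(1)$, uniformly in $j$.
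\item Take a grid of side $2^{-n}$, and label each $a$ by a cube of largest $\mu_a$-measure. Cubes are $O(2^{-n})$-flat, and each $H_n(b)$ meets $O(1)$ of them. So \eqref{eq:labels} gives $\E r_n=O(2^{-\theta n})$.
\end{itemize}
By Jensen's inequality,
\[
\sum_{j<n}\E\zeta_j=\E\ln r_0-\E\ln r_n\ge\theta n\ln2-O(1).
\]
By Cauchy--Schwarz, there is $c>0$ with $\sum_{j<n}\Pr(\zeta_j>0)\ge2cn$ for all large $n$. Let
\[
Z_j(b)=\{a\in N(b):\zeta_j>0\},\qquad G(b)=\{j:\mu_b(Z_j(b))\ge c\}.
\]
The expected number of $j<n$ in $G(b)$ is then at least $cn$. By the reverse Fatou lemma, $G(b)$ has positive upper density with positive probability.

Fix such a $b$ for which all the almost-sure statements above hold, and drop it from $H_j$, $Z_j$ and $G$. After removing a null set from $Z_j$, each $a\in Z_j$ has a \emph{partner at scale $j$}: a point $y\in H_j\setminus H_{j+1}$ with $y\in\Pi_a\subseteq a^\perp$.

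\paragraph*{The convexity inequality}
Let $T\in\ell_b$ satisfy $t(T)=1$. For $x\in Y_0\setminus\{b\}$ near $b$, write
\[
x-b=t_x(T+s_x),\qquad t_x=t(x-b),\qquad s_x\in\mathcal V:=\ker t\cap\ker g .
\]
Then $s_x\to0$ and $|x-b|=(|T|+o(1))|t_x|$ as $x\to b$. Suppose that $a\in N(b)$, that $x,y\in Y_0$ are near $b$ with $0<t_x\le t_y$, and that $\ip ay=0$. We claim that
\begin{equation}\label{eq:key}
0\le\ip a{s_x}\le\omega(x)\big(|s_x|+|s_y|\big).
\end{equation}
Indeed, put $\tau=t_x/t_y$ and
\[
w=x-(1-\tau)b-\tau y=t_x(s_x-s_y).
\]
Since $a$ is orthogonal to $b$, $y$ and $T$, we have $\ip aw=\ip ax=t_x\ip a{s_x}$, and this is nonnegative. Choose $a'\in N(x)$ within $\omega(x)$ of $a$. It vanishes on $x$ and is nonnegative on $b$ and $y$, so $\ip{a'}w\le0$. Hence $\ip aw\le\omega(x)|w|$, which is \eqref{eq:key}.

\paragraph*{Case I is impossible}
Here $\Pi_b^\perp=\spn(b,T)$, which meets $\mathcal V$ only at $0$. By genericity, $\mu_b(s^\perp)=0$ for every unit vector $s\in\mathcal V$. By compactness, there is $\kappa>0$ such that $\mu_b\{a:|\ip as|<\kappa\}<c$ for all such $s$.

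Let $m_j=\sup\{|s_x|:x\in H_j\setminus\{b\}\}$, which is finite and nonincreasing for large $j$. Take a large $j\in G$ and any $x\in H_{j+2}\setminus\{b\}$. Some $a\in Z_j$ satisfies $|\ip a{s_x}|\ge\kappa|s_x|$, and its partner $y$ at scale $j$ has $t_y\ge t_x$. So \eqref{eq:key} gives
\[
m_{j+2}\le\frac2\kappa\Big(\sup_{x\in H_j}\omega(x)\Big)\,m_j .
\]
The factor on the right tends to zero, and $G$ has positive upper density. Hence for every $k$ there are infinitely many $n$ with $m_n\le2^{-kn}$. For these $n$, the set $H_n$ lies within $O(2^{-kn})$ of the proper subspace $\spn(b,T)$. By (O2), $\bar\mu(H_n)=O(2^{-\theta kn})$. For $k>(D+1)/\theta$ this contradicts \eqref{eq:mass}.

\paragraph*{Case II is impossible}
Draw $a_1,a_2,a_3$ independently from $\mu_b$. Almost surely they span $\Pi_b$, and each satisfies \eqref{eq:conic}. For every $j\in G$, all three lie in $Z_j$ with probability at least $c^3$. So with positive probability this happens for infinitely many $j$. Fix such a triple, and let $y_1,y_2,y_3$ be partners at these scales. Passing to a subsequence and relabeling, assume that $t_{y_1}$ is always the smallest of the $t_{y_i}$. Their ratios are at most $2+o(1)$.

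Since $b,y_i\in\Pi_{a_i}$ and $y_i\to b$, we have $T\in\Pi_{a_i}$. Thus $\Pi_{a_i}=\spn(b,T,v_i)$ for a fixed unit vector $v_i\in\mathcal V$, and $s_{y_i}$ is a multiple of $v_i$. Write $Q(\cdot,\cdot)$ for the bilinear form. We have $Q(b,b)=Q(b,T)=0$, so the determinant of $Q$ in this basis is $-Q(b,v_i)^2Q(T,T)$. By \eqref{eq:conic}, both factors are nonzero. The equation $Q(y_i,y_i)=0$ reads
\[
2Q(b,s_{y_i})=-t_{y_i}\,Q(T+s_{y_i},T+s_{y_i}).
\]
So $|s_{y_i}|/t_{y_i}$ tends to a positive finite limit, and the ratios $|s_{y_i}|/|s_{y_1}|$ stay bounded.

Apply \eqref{eq:key} with $a=a_i$, $x=y_1$ and $y=y_i$, and divide by $|s_{y_1}|$. In the limit we get $\ip{a_i}{v_1}=0$ for $i=1,2,3$. Therefore $\Pi_{a_1}=\spn(b,T,v_1)=\Pi_b^\perp$, contrary to \eqref{eq:conic}.

This proves Lemma~\ref{lem:none}. Together with Lemma~\ref{lem:limit}, it proves Theorem~\ref{thm:dense}.\hfill$\Box$

\appendix

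\section{A sparse slack spanner}\label{sec:spanner}

\begin{theorem}\label{thm:spanner}
Let $S$ be a nonnegative matrix of the form \eqref{eq:slack}, with $O(n)$ rows and columns and data bounded by $U^{O(1)}$. A slack spanner for $S$ of stretch $O(\ln\ln U)$ and size $nU^{o(1)}$ can be constructed deterministically in time $nU^{o(1)}$.
\end{theorem}

We first treat a single threshold. The idea is to apply Theorem~\ref{thm:dense} only to very small matrices, where its blocks can be found by exhaustive search.

\begin{lemma}\label{lem:cover}
Let $S$ be an admissible matrix with $n'\le U$ rows and columns in total and entries at most $U$, given by integer vectors $\alpha_i,\beta_j$ of $O(\ln U)$ bits. Let $s\ge1$. In time $n'U^{o(1)}$ one can find blocks of total size $n'U^{o(1)}$ that cover all entries at most $s$ and contain only entries $O(s\ln\ln U)$.
\end{lemma}

\begin{proof}
Let $\delta\le1/4$ be a power of $1/4$ with $1/\delta=\Theta(\ln\ln U)$. We recurse on blocks, each with an upper bound $M$ on its entries, starting from the whole matrix and $M=U$. If $M\le2s/\delta$, output the block.

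Otherwise, compute \eqref{eq:factor} for the block. Group its rows by the cell containing $(S(i,j_l)/M)_l$ in a grid of side $\delta/200$. Group its columns likewise by $(c_l(j))_l$. There are $\delta^{-O(1)}$ groups. Choose one representative from each, and give it a weight equal to the size of its group. Replacing a row and a column by their representatives changes the entry by at most $(63+6)\delta M/200\le\delta M/2$.

Let $S_0$ be the submatrix of representatives, divided by $M$. It is admissible, with entries at most $1$. Cover its entries that are at most $\delta$ by blocks whose entries are at most $\sqrt\delta/2$. Do this greedily, each time searching exhaustively for the largest ratio of newly covered entries to weight. Expand each chosen block to the full groups, and recurse on it with the bound $\sqrt\delta M$. This bound is valid because $\sqrt\delta/2+\delta/2\le\sqrt\delta$. Entries at most $s$ remain covered because $s\le\delta M/2$.

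To bound the size, fix $\gamma>0$ and let $U$ be large enough that $K_\gamma\delta\le\sqrt\delta/2$. Let $N$ be the size of the current block. By Theorem~\ref{thm:dense}, a greedy step that covers $k$ of the $r$ remaining entries has weight at most $\delta^{-\gamma}Nk/r$. Summing the harmonic series, the children have total size $O(\delta^{-\gamma}N\ln(1/\delta))$, which is at most $\delta^{-2\gamma}N$ for large $U$. Every depth $k$ that occurs satisfies $\delta^{-k/2}\le U$. So each of the $O(\ln U)$ levels has total size at most $n'U^{4\gamma}$.

The algorithm does not depend on $\gamma$, so the total size is $n'U^{o(1)}$. Each exhaustive search takes time $2^{\delta^{-O(1)}}=U^{o(1)}$, which gives the time bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spanner}]
For each of the $O(\ln U)$ thresholds $s=1,2,4,\dots$, up to a bound on the entries, we cover the entries at most $s$ by blocks whose entries are $O(s\ln\ln U)$. We give these blocks length $s/2$, or length $0$ if $s=1$. Then (S2) holds. Property (S1) follows by taking the least threshold $s\ge S(i,j)$.

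For $e=2$ the matrix is admissible, and Lemma~\ref{lem:cover}, with $U^{O(1)}$ in place of $U$, provides the cover.

For $e=1$, write $\rho=|p_i-p'_j|$ and $t=u_i-v_j$, so that $S=\rho-t$. Consider first the pairs with $S\le s$ and $t\le2s$. They have $\rho\le3s$ and $|t|\le2s$. Place the points $(p_i,u_i)$ and $(p'_j,v_j)$ in a grid of side $3s$ in $\R^4$, and take one block for each pair of equal or touching cells. These blocks cover the pairs in question, have total size $O(n)$, and contain only entries at most $17s$.

Every other pair with $S\le s$ has $t\in[2\tau,4\tau]$ for one of $O(\ln U)$ values $\tau=s,2s,4s,\dots$. It therefore lies in one of the blocks
\[
\{i:\ l\tau\le u_i<(l+1)\tau\}\times\{j:\ (l-4)\tau\le v_j<(l-1)\tau\},\qquad l\in\Z .
\]
For each $\tau$ these blocks have total size $O(n)$. On each of them $\rho\ge t>\tau$, so the matrix
\[
S'=\rho^2-t^2=S\,(S+2t)
\]
is nonnegative, and it is admissible by \eqref{eq:lie}. The pairs to be covered have $S'\le9s\tau$. Apply Lemma~\ref{lem:cover} to $S'$ with this threshold. In the resulting blocks, $S\le S'/(2\tau)=O(s\ln\ln U)$.
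\end{proof}

\section{A barrier in dimension four}\label{sec:four}

Hopcroft's problem asks whether any of $n$ given points in the plane lies on any of $n$ given lines. The best bound we know of is $O(n^{4/3})$ \cite{CZ}. The reduction below squares the incidence relation, a device used by Erickson \cite{Er}.

\begin{theorem}\label{thm:four}
Hopcroft's problem with integer parameters bounded by $N=n^{O(1)}$ reduces in near-linear time to estimating, to within $n^{-O(1)}$, the minimum empirical risk of a $1$-Lipschitz function on $2n$ points of $[0,1]^4$. This holds for both $q=1$ and $q=2$.
\end{theorem}

\begin{proof}
Let $\eps$ be a small constant times $1/N$. Represent a point $(x,y)$ by the unit vector $u$ in the direction $(1,\eps^2y,\eps x)$. Represent a line $y=kx+c$ by the unit vector $u'$ in the direction $(\eps^2c,-1,\eps k)$. Then $\ip u{u'}^2$ is $0$ for incident pairs and $\Omega(\eps^4)$ for the others.

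The map $\phi(u)=\sqrt{3/2}\,(uu^T-I/3)$ takes values in the unit sphere $\mathbb S^4$ of the traceless symmetric $3\times3$ matrices, and
\[
\ip{\phi(u)}{-\phi(u')}=\tfrac12-\tfrac32\ip u{u'}^2 .
\]
Place a red cap of angular radius $\pi/6$ at each $\phi(u)$, and a blue one at each $-\phi(u')$. A red and a blue cap are tangent for an incident pair, and at distance $\Omega(\eps^4)$ otherwise.

All $u$ are close to $e_1$ and all $u'$ are close to $-e_2$, so all the caps lie in a fixed hemisphere. Stereographic projection from the opposite pole is bi-Lipschitz there, and sends caps to balls. After a fixed similarity, the balls lie in $[0,1]^4$ and have radii at most $1/4$. Every nonzero red--blue gap is at least some known $\tau=\Omega(\eps^4)$, with $\tau\le1/4$.

Label the center of a ball of radius $r$ by $\frac12+r+\tau$ if it is red, and by $\frac12-r$ if it is blue. No ball properly contains another, so labels of the same color obey the Lipschitz condition. If there is no incidence, labels of different colors obey it too, and the minimum risk is $0$. If there is an incidence, every $1$-Lipschitz function errs by at least $\tau/2$ at one of the two centers, so the risk is at least $(\tau/2)^q/(2n)$. Computing the sample to $O(\ln n)$ bits preserves this gap.
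\end{proof}

\begin{rem}
There are polynomial-grid instances with $\Omega(n^{4/3})$ incidences. Since two lines share at most one point, any cover of their tangent pairs by blocks whose gaps are all below $\tau$ has size $\Omega(n^{4/3})$. So in $\R^4$ the sparse covers behind our algorithms do not exist, regardless of the complexity of Hopcroft's problem.
\end{rem}

\end{document}
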